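# Worst-Case Cache Overhead of Order-Blind and Uncoded Placement for Correlated Contents over Gaussian Broadcast Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delivery of correlated files to $K$ users with equal caches over a Gaussian broadcast channel (BC) is considered, in the common-subfile model of Yang, Hassanzadeh, Gündüz and Erkip. We ask by what factor the caches must grow, at the same transmit power, if the placement must be uncoded, or must be *order-blind*, that is, chosen without knowing which user has which channel gain. Let $\mathsf H_K=1+\frac12+\dots+\frac1K$. Among uncoded placements, the worst-case factor for order-blindness, over all libraries, gains and cache sizes, is exactly an explicit constant $\kappa_K\in[\mathsf H_K-1,\mathsf H_K]$. Among arbitrary coded placements it is exactly $\mathsf H_K$ over the systems that satisfy a gain-separation condition, which holds whenever the gains are distinct and the caches are small. The worst-case factor for uncoded placement is exactly $K$. The extremal examples for the first two factors have small caches. When $K$ is a power of two, we also show that every order-blind placement can need arbitrarily more power than the optimum if the caches grow by a factor below $(3+\log_2K)/4$.

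## I. Introduction

Coded caching [1] fills user memories before the requests are known, so that one transmission can later serve several users. In a wireless network the caches are often filled before the channels are known as well. It is therefore useful to know how much memory is wasted by a placement that treats all users alike, and how much by one that only copies bits.

We study both questions for the correlation model of [2], where every subset of files has its own common part. On an error-free shared link, Wan et al. [3] gave a converse for uncoded placement and matched it in several cases. Hassanzadeh et al. [4] showed that coded placement helps for two users and three files.

For independent files, simple placements are known to do well in terms of rate. Uncoded placement is within a factor of about two of optimal on a shared link [5]. Symmetric placement is within a factor of four of optimal over a BC at high signal-to-noise ratio [6]. Power bounds for placement without channel knowledge appear in [7]. In [8], channel knowledge is used to give the users unequal cache sizes.

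Yang, Hassanzadeh, Gündüz and Erkip [9] combined correlated files with a Gaussian BC and equal caches. They proved a lower bound on the power and proposed two schemes. The first has an uncoded placement that is symmetric in the users. In the second, the $k$th weakest user stores the XOR of parts shared by exactly $N-k+1$ of the $N$ files. This scheme uses both coding and the order of the gains. We determine how much each of these can be worth.

- **Order-blindness, uncoded placement.** Enlarging the caches by a factor $\kappa_K$ always suffices to match the best uncoded placement that knows the order. No smaller constant does (Theorems 2 and 5).
- **Order-blindness, arbitrary placement.** Under the separation condition (9), a factor $\mathsf H_K$ suffices. No smaller constant does, and the second scheme of [9] is extremal (Theorems 3 and 4).
- **Uncoded placement.** A factor $K$ always suffices to match the unrestricted optimum. With any smaller factor, the loss in power can be arbitrarily large (Theorems 2 and 6).

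The examples for $\kappa_K$ and $K$ take $N$ large relative to $K$. The growth of $\kappa_K$ needs several levels of correlation: with one level, and in particular with independent files, a factor of two suffices (Remark 2). We are not aware of earlier results on these three factors.

The harmonic sum enters through priority encoding transmission, or symmetric multilevel diversity coding [10], [11]. From there we borrow the layered MDS code and the use of Han's inequality [12]. A related symmetrization over users appears in [5]. Piggyback coding is taken from [8], [9], and the placement in Section VI-C adapts those of [13] and [9].

Section II gives the model and Section III the lower bounds. Sections IV and V construct order-blind schemes with uncoded and coded placement, respectively. Section VI proves tightness, Section VII gives numerical values, and Section VIII concludes.

*Notations:* We write $[k]=\{1,\dots,k\}$, and $\binom ji=0$ if $j<i$. The indicator of $E$ is $\mathbb 1\{E\}$. Logarithms are to base 2, and the rounding of lengths to integers is ignored.

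## II. System Model

We use the model of [9], with $K\ge2$. For each nonempty $\mathcal S\subseteq[N]$ there is an independent uniform subfile $\overline W_{\mathcal S}$ of $nR_{|\mathcal S|}$ bits, and not all rates are zero. File $i$ is $W_i=\{\overline W_{\mathcal S}:i\in\mathcal S\}$. Sublibrary $L_\ell$ consists of the subfiles with $|\mathcal S|=\ell$, and has total rate $u_\ell=\binom N\ell R_\ell$.

User $k$ stores a function $Z_k$ of the library, of at most $nM$ bits. The demand vector $\mathbf d\in[N]^K$ is then revealed to everyone, and the server sends $X^n$ with power at most $P$. User $k$ receives $h_kX^n$ in white Gaussian noise of unit variance, where $0<h_1^2\le\dots\le h_K^2$. It must recover $W_{d_k}$ with error probability tending to zero, for every $\mathbf d$. The infimum of the achievable powers is $P^*(M)$.

**Definition 1.** A placement is *uncoded* if each $Z_k$ is a subset of the library bits. It is *order-blind* if the same cache contents must achieve power $P$ under all $K!$ assignments of the gains to the users. It may depend on the unordered list of gains, and the assignment is known during delivery. We write $P_{\rm u}(M)$, $P_{\rm b}(M)$ and $P_{\rm ub}(M)$ for the infimum power with placements that are uncoded, order-blind, and both. Delivery is unrestricted in all cases.

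Define
$$q_{k,\ell}=\binom{N-k}{\ell-1}\Big/\binom N\ell,\qquad a_k=\sum_{\ell=1}^N u_\ell\,q_{k,\ell},\qquad \mathbf a=(a_1,\dots,a_K).$$
If the files are listed in random order, $q_{k,\ell}$ is the probability that a given subfile of $L_\ell$ first appears in the $k$th file. It is nonincreasing in $k$. Any $k$ distinct files have total rate $a_1+\dots+a_k$. Let $K_e=\max\{k\le K:a_k>0\}$.

**Remark 1.** Suppose that, whenever $d_1,\dots,d_{K_e}$ are distinct, a scheme lets each user $k$ decode all of $W_{d_1},\dots,W_{d_{\min\{k,K_e\}}}$. Then it serves every demand vector. Indeed, we may go through $k=1,\dots,K_e$ and replace each request that is already on the list by a new file. If $K_e<K$, any $K_e$ distinct files contain the whole library.

Put $\nu_k=1/h_k^2$ and $\nu_{K+1}=0$. For $\boldsymbol\rho\in\mathbb R^K$ with partial sums $\sigma_k=\rho_1+\dots+\rho_k$ and $\sigma_0=0$, let
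$$\Phi(\boldsymbol\rho)=\sum_{k=1}^K\nu_k(2^{2\rho_k}-1)2^{2\sigma_{k-1}}=\sum_{k=1}^K(\nu_k-\nu_{k+1})2^{2\sigma_k}-\nu_1.\tag{1}$$
The second form shows that $\Phi$ is convex, and nondecreasing in every partial sum. We write $\Phi_k=\partial\Phi/\partial\rho_k$.

**Proposition 1** ([14], [9, Prop. 1]). With any power above $\Phi(\boldsymbol\rho)$, superposition coding conveys messages of rates $\rho_1,\dots,\rho_K$ so that user $k$ decodes the first $k$ of them.

## III. Lower Bounds

Let $(d_1,\dots,d_N)$ be a uniformly random permutation of $[N]$, and put $d_k=d_1$ for $k>N$. For a given placement, define
$$\bar\rho_k=\frac1n\,\mathbb E\,H(W_{d_k}\mid W_{d_1},\dots,W_{d_{k-1}},Z_1,\dots,Z_k),\qquad k\in[K].\tag{2}$$
The next lemma is a form of the genie-aided bound of [8], [9]. Appendix A proves it for completeness.

**Lemma 1.** Every reliable sequence of codes with power $P$ satisfies $P\ge\Phi(\bar{\boldsymbol\rho})-o(1)$. For order-blind placement this also holds with $Z_1,\dots,Z_k$ in (2) replaced by $Z_{\pi_1},\dots,Z_{\pi_k}$, where the expectation includes an independent uniform permutation $\pi$ of the users.

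For integers $0\le t\le K$, let
$$\beta_k(t)=\binom{K-k}{t}\Big/\binom Kt=\binom{K-t}{k}\Big/\binom Kk,$$
and interpolate linearly in $t$. The second form shows that $\beta_k$ is convex.

**Theorem 1.** For all libraries, gains and cache sizes, the following bounds hold.

(a) $P_{\rm b}(M)\ge\min\Phi(\mathbf a-\mathbf s)$, over $0\le s_k\le a_k$ with $\sum_{k=1}^K s_k/k\le M$.

(b) $P_{\rm u}(M)\ge\min\Phi(\boldsymbol\rho)$, where $\rho_k=\sum_\ell u_\ell q_{k,\ell}\sum_{j>k}y_{\ell,j}$. The minimum is over probability vectors $(y_{\ell,j})_{j\in[K+1]}$, one for each $\ell$, with $\sum_\ell u_\ell y_{\ell,j}\le M$ for all $j\in[K]$.

(c) $P_{\rm ub}(M)\ge\min\Phi(\boldsymbol\rho(\mathbf t))$, over $\mathbf t\in[0,K]^N$ with $\sum_\ell u_\ell t_\ell\le KM$, where
$$\rho_k(\mathbf t)=\sum_\ell u_\ell\, q_{k,\ell}\,\beta_k(t_\ell).\tag{3}$$

(d) $P^*(M)\ge\min\Phi(\boldsymbol\rho)$, where $\rho_k=\sum_\ell(u_\ell-z_\ell)q_{k,\ell}$, over $0\le z_\ell\le u_\ell$ with $\sum_\ell z_\ell\le KM$.

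*Proof.* We apply Lemma 1, in its order-blind form for (a) and (c).

(a) Let $F(i,j)=\frac1n\mathbb E\,H(Z_{\pi_1},\dots,Z_{\pi_i}\mid W_{d_1},\dots,W_{d_j})$. The number $s_k=a_k-\bar\rho_k$ is an averaged conditional mutual information. It lies in $[0,a_k]$ and equals $F(k,k-1)-F(k,k)$.

Han's inequality states that the average conditional entropy of a random $i$-subset of variables, divided by $i$, is nonincreasing in $i$. Hence $F(k+1,k)/(k+1)\le F(k,k)/k$, and
$$\sum_{k=1}^K\frac{s_k}k=F(1,0)+\sum_{k=1}^{K-1}\left[\frac{F(k+1,k)}{k+1}-\frac{F(k,k)}k\right]-\frac{F(K,K)}K\le F(1,0)\le M.$$

(b) Let $y_{\ell,j}$ be the fraction of the bits of $L_\ell$ whose lowest-indexed holder is user $j$, with $j=K+1$ for uncached bits. The constraint is the cache limit of user $j$. A bit is counted in (2) exactly when it first appears in $W_{d_k}$ and has $j>k$.

(c) A bit stored by $t$ users is missed by $\pi_1,\dots,\pi_k$ with probability $\beta_k(t)$. Let $t_\ell$ be the mean of $t$ over the bits of $L_\ell$. Counting stored bits gives the constraint, and convexity gives $\bar\rho_k\ge\rho_k(\mathbf t)$.

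(d) Let $\mathbf Z=(Z_1,\dots,Z_K)$ and fix an order on the subfiles. Let $c_{\mathcal S}$ be the entropy of $\overline W_{\mathcal S}$ given $\mathbf Z$ and all earlier subfiles. Put $z_\ell=u_\ell-\frac1n\sum_{|\mathcal S|=\ell}c_{\mathcal S}$. Then $0\le z_\ell\le u_\ell$ and $\sum_\ell z_\ell=H(\mathbf Z)/n\le KM$.

By the chain rule, the entropy of any collection of subfiles given $\mathbf Z$ is at least the sum of their $c_{\mathcal S}$. Thus, for every $k$,
$$\sum_{j\le k}\bar\rho_j\ge\frac1n\mathbb E\,H(W_{d_1},\dots,W_{d_k}\mid\mathbf Z)\ge\sum_{j\le k}\sum_\ell(u_\ell-z_\ell)q_{j,\ell}.$$
Since $\Phi$ is nondecreasing in the partial sums, (d) follows. ∎

## IV. Uncoded Placement and Superposition Coding

We now turn any uncoded placement into an order-blind one. Each class of bits is spread symmetrically over the users, at a density determined by its weakest original holder.

**Example 1.** Let $K=2$. Content held by the weak user is now stored by both users. Content of $L_\ell$ held only by the strong user contributes rates proportional to $(q_{1,\ell},0)$ in Theorem 1(b). We store one third of it at each user and leave one third uncached. By Lemma 2 below, the rates become $(\frac23q_{1,\ell},\frac13q_{2,\ell})$, so neither partial sum increases. The cache size is at most $\frac43M$.

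### A. Proposed Scheme

**1) Placement Phase.** We use the placement of [1] in each sublibrary, as in [9, Sec. IV]. For integer $t_\ell$, each subfile of $L_\ell$ is cut into equal parts $\overline W_{\mathcal S,\mathcal T}$, indexed by the $t_\ell$-subsets $\mathcal T\subseteq[K]$. User $k$ stores the parts with $k\in\mathcal T$. Other values of $t_\ell$ are obtained by memory-sharing between adjacent integers. The cache size is $\sum_\ell u_\ell t_\ell/K$, and the placement is symmetric in the users.

**2) Delivery Phase.** The server superposes $K$ coded messages, of which user $k$ needs only the first $k$. They are constructed in Appendix B, which proves the following.

**Lemma 2.** With this placement, any power above $\Phi(\boldsymbol\rho(\mathbf t))$ suffices for every demand vector and every assignment of the gains.

For independent files this is the peak-power result of [7]. For one sublibrary, the sum of the rates (3) is the load that [3] attains for distinct demands and for certain values of $\ell$ and $t_\ell$. Here we need all partial sums and all demands.

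### B. Achievable Transmit Power

Let $g(t)=\sum_{k=1}^K\beta_k(t)$. This is the piecewise linear function equal to $(K-t)/(t+1)$ at the integers. It is convex and decreases strictly from $K$ to $0$. Define
$$\tau_j=g^{-1}(j-1),\quad j\in[K+1],\qquad\qquad \kappa_K=\frac1K\sum_{j=1}^K\tau_j.\tag{4}$$
Note that $\tau_{K+1}=0$.

Since $g(t)\ge(K-t)/(t+1)$, we have $\tau_j\ge(K+1)/j-1$. Jensen's inequality for a binomial variable gives
$$\beta_k(pK)\le(1-p)^k,\qquad p\in[0,1].\tag{5}$$
Hence $g(K/j)\le j-1$, so $\tau_j\le K/j$. Therefore $\mathsf H_K-1\le\kappa_K\le\mathsf H_K$.

**Theorem 2.** For all libraries, gains and cache sizes,
$$P_{\rm ub}(\kappa_KM)\le P_{\rm u}(M)\qquad\text{and}\qquad P_{\rm ub}(KM)\le P^*(M).$$

*Proof.* Take a minimizer $(y_{\ell,j})$ in Theorem 1(b), and set $t_\ell=\sum_jy_{\ell,j}\tau_j$. The cache size is
$$\frac1K\sum_{j\le K}\tau_j\sum_\ell u_\ell y_{\ell,j}\le\kappa_KM.$$
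For every $i\in[K]$ and $j\in[K+1]$,
$$\sum_{k\le i}\beta_k(\tau_j)\le\min\{i,j-1\}=\sum_{k\le i}\mathbb 1\{k<j\}.$$
The weights $q_{k,\ell}$ are nonnegative and nonincreasing in $k$, so summation by parts gives
$$\sum_{k\le i}q_{k,\ell}\,\beta_k(\tau_j)\le\sum_{k\le i}q_{k,\ell}\,\mathbb 1\{k<j\}.\tag{6}$$
Multiply (6) by $u_\ell y_{\ell,j}$, sum over $\ell$ and $j$, and use $\beta_k(t_\ell)\le\sum_jy_{\ell,j}\beta_k(\tau_j)$. It follows that every partial sum of $\boldsymbol\rho(\mathbf t)$ is at most the corresponding one in Theorem 1(b). Lemma 2 gives the first claim.

For the second claim, take a minimizer $(z_\ell)$ in Theorem 1(d). All users store the same fraction $z_\ell/u_\ell$ of each subfile of each nonempty $L_\ell$. Message $k$ consists of the uncached bits that first appear in $W_{d_k}$. By Proposition 1 and Remark 1, this attains the bound in Theorem 1(d). ∎

**Remark 2.** If only one sublibrary $L_\ell$ is nonempty, then $P_{\rm ub}(2M)\le P_{\rm u}(M)$. To see this, let $\mu=M/u_\ell$, where we may assume $0<\mu<\frac12$. In Theorem 1(b), $\rho_k\ge u_\ell q_{k,\ell}(1-k\mu)^+$.

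The function $1-k\mu-(1-2\mu)^k$ is concave in $k$ and vanishes at $0$. So the sequence $(1-k\mu)^+-(1-2\mu)^k$, $k\ge1$, is first nonnegative and then negative. Its total is at least $\frac{(1-\mu)^2}{2\mu}-\frac{1-2\mu}{2\mu}>0$, and hence all its partial sums are nonnegative. Now take $t_\ell=2\mu K$, apply (5), and sum by parts as in (6).

## V. Coded Placement and Joint Encoding

### A. Preliminaries

We use the multi-level piggyback code of [9, Sec. V-A]. Layer $k\le K_e$ carries a *row message* of rate at most $B$, which user $k$ already knows. It also carries a *column message* of rate $\rho_k>0$. Put $\rho_k=0$ for $k>K_e$.

**Proposition 2.** Suppose that, for all $k\le\min\{K_e,K-1\}$,
$$\frac{h_{k+1}^2}{h_k^2}>1+\frac{(2^{2B}-1)\,2^{2\sum_{j>k}\rho_j}}{1-2^{-2\rho_k}}.\tag{7}$$
Then, with any power above $\Phi(\boldsymbol\rho)$, each user $k$ can learn both messages of every layer $j\le\min\{k,K_e\}$.

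*Proof.* Define $Q_K=0$ and $Q_{k-1}+\nu_k=2^{2\rho_k}(Q_k+\nu_k)$. Then $Q_0=\Phi(\boldsymbol\rho)$, and $Q_k+\nu_{k+1}\le\nu_{k+1}2^{2\sum_{j>k}\rho_j}$. Give layer $k$ an independent Gaussian codebook of power $Q_{k-1}-Q_k$, indexed by both messages, and decode successively.

User $k$ searches only one row of its layer, and can decode any column rate below $\rho_k$. Every stronger user can decode the whole layer at any rate below
$$\frac12\log\frac{Q_{k-1}+\nu_{k+1}}{Q_k+\nu_{k+1}}=\rho_k+\frac12\log\left(1+(1-2^{-2\rho_k})\frac{\nu_k-\nu_{k+1}}{Q_k+\nu_{k+1}}\right).\tag{8}$$
By (7), this exceeds $\rho_k+B$. Designing the powers for slightly larger rates completes the proof. The random-coding error bound holds for each fixed tuple of messages, so the messages may be dependent. ∎

**Example 2.** Let $K=3$, and let $Z_1,Z_2,Z_3$ be caches designed for the weak, middle and strong user. Write $Z_2=(A,A')$. Every user stores $Z_1$ and a different third of $Z_3$. In addition, the users store $A$, $A'$ and $A\oplus A'$, respectively. Each cache has size $\frac{11}6M$, and any $k$ caches determine $Z_1,\dots,Z_k$.

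### B. Proposed Scheme

Start from any placement of blocklength $n$ designed for the sorted gains, and let $\bar{\boldsymbol\rho}$ be given by (2).

**1) Placement Phase.** Divide a long library into many batches, each consisting of $N!$ blocks of the original size. Within a batch, apply the given placement once under each relabeling of the files. Let $\mathbf Z_j$ collect the contents meant for the $j$th weakest user.

Cut $\mathbf Z_j$ into $j$ equal parts, encode them with a $(K,j)$ MDS code, and give one coded part to each user. The cache size is $\sum_jM/j=\mathsf H_KM$. The order of the users is not used, and any $k$ caches determine $\mathbf Z_1,\dots,\mathbf Z_k$.

**2) Delivery Phase.** Number the users by increasing gain, and let $d_1,\dots,d_{K_e}$ be distinct. The row message of layer $k$ is the entire cache of user $k$. Its column message is a random bin index of $W_{d_k}$, of rate $\bar\rho_k+\epsilon$.

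**Theorem 3.** Suppose that, for all $k\le\min\{K_e,K-1\}$,
$$a_k>kM\qquad\text{and}\qquad\frac{h_{k+1}^2}{h_k^2}>1+\frac{(2^{2\mathsf H_KM}-1)\,2^{2\sum_{j=k+1}^Ka_j}}{1-2^{-2(a_k-kM)}}.\tag{9}$$
Then $P_{\rm b}(\mathsf H_KM)\le P^*(M)$. For every library and all gains with $h_1^2<\dots<h_K^2$, condition (9) holds when $M$ is small enough.

*Proof.* By (2), $a_k-kM\le\bar\rho_k\le a_k$. For small $\epsilon$, condition (9) therefore implies (7) with $B=\mathsf H_KM$. Let $m=\min\{k,K_e\}$. User $k$ learns $m$ caches, hence $\mathbf Z_1,\dots,\mathbf Z_m$, as well as the first $m$ bin indices.

The batches are i.i.d. Because every relabeling is used once, the entropy of $W_{d_j}$ given $\mathbf Z_1,\dots,\mathbf Z_j$ and $W_{d_1},\dots,W_{d_{j-1}}$ is $N!\,n\bar\rho_j$ per batch. By the Slepian–Wolf theorem [15], user $k$ recovers $W_{d_1},\dots,W_{d_m}$ in turn. Remark 1 covers the other demands.

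Letting $\epsilon\to0$ gives $P_{\rm b}(\mathsf H_KM)\le\Phi(\bar{\boldsymbol\rho})$ for every initial placement. Lemma 1 completes the proof. ∎

## VI. Tightness of the Bounds

### A. The Factor $\mathsf H_K$

**Theorem 4.** Let $N\ge K$, and take any library with $R_{N-K+1},\dots,R_N>0$. There are distinct gains such that, for every $0\le c<\mathsf H_K$ and all sufficiently small $M>0$, condition (9) holds and $P_{\rm b}(cM)>P^*(M)$.

*Proof.* We first recall the second scheme of [9]. User $k$ stores the XOR of the first $nM$ bits of all subfiles in $L_{N-k+1}$. For distinct demands, exactly one of these subfiles lies outside $W_{d_1},\dots,W_{d_{k-1}}$, and it belongs to $W_{d_k}$. With $Z_k$ as the row message, the column message can therefore omit $nM$ of the $na_k$ new bits. For any distinct gains and small $M$, Proposition 2 and Remark 1 give
$$P^*(M)\le\Phi(a_1-M,\dots,a_K-M).\tag{10}$$

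Let $\delta_k=\frac1{k(k+1)}$ for $k<K$, and $\delta_K=\frac1K$. Then $\sum_{j\ge k}\delta_j=1/k$ and $\sum_kk\delta_k=\mathsf H_K$. Choose the gains by
$$\nu_k-\nu_{k+1}=\delta_k\,2^{-2(a_1+\dots+a_k)}.\tag{11}$$
They are distinct, so (9) and (10) hold for small $M$. By (1),
$$P^*(M)+\nu_1\le\sum_k\delta_k2^{-2kM}=1-(2\ln2)\,\mathsf H_KM+O(M^2).$$
For a minimizer $\mathbf s$ in Theorem 1(a), Jensen's inequality gives
$$P_{\rm b}(cM)+\nu_1\ge\sum_k\delta_k2^{-2(s_1+\dots+s_k)}\ge2^{-2\sum_ks_k/k}\ge1-(2\ln2)\,cM.$$
Since $c<\mathsf H_K$, the claim follows. ∎

### B. The Factor $\kappa_K$

**Theorem 5.** For every $K\ge2$ and $0\le c<\kappa_K$, there are a library, gains and $M>0$ with $P_{\rm ub}(cM)>P_{\rm u}(M)$.

*Proof.* On $[i-1,i]$, the slope of $g$ is $-\frac{K+1}{i(i+1)}$. For $j\in[K]$, put $\ell_j=\lceil\tau_j\rceil(\lceil\tau_j\rceil+1)\ge2$. Convexity of $g$ gives
$$\ell_j\big(g(t)-(j-1)\big)\ge(K+1)(\tau_j-t),\qquad t\in[0,K].\tag{12}$$

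*The library.* Let $N\ge K(K+1)$ and $R_1=1$. For $\ell\ge2$, let $u_\ell=M\,|\{j:\ell_j=\ell\}|$. We will choose $N$ first, then the gains, and then $M$.

*A placement that knows the order.* The users with $\ell_j=\ell$ divide every subfile of $L_\ell$ equally among themselves, so each stores $nM$ bits. The row message of layer $k$ is $Z_k$. Its column message consists of the bits that first appear in $W_{d_k}$ and are not in $Z_1,\dots,Z_k$. For distinct demands, this has rate
$$\rho_k^\circ=1+M\sum_{j>k}q_{k,\ell_j}.$$

*Order-blind placements.* A vector $\mathbf t$ that is feasible in Theorem 1(c) for cache size $cM$ satisfies
$$Nt_1/M+\sum_jt_{\ell_j}\le Kc.\tag{13}$$
Define
$$\Delta_k=\frac NM\big(\rho_k(\mathbf t)-\rho_k^\circ\big)=\frac NM\big(\beta_k(t_1)-1\big)+\sum_{j=1}^KNq_{k,\ell_j}\big(\beta_k(t_{\ell_j})-\mathbb 1\{j>k\}\big).$$
We have $0\le1-\beta_k(t)\le t$ and $Nq_{k,\ell}\le Nq_{1,\ell}=\ell$. Hence $|\Delta_k|\le D$, where $D=Kc+\sum_j\ell_j$.

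For fixed $k$ and $\ell$, $Nq_{k,\ell}\to\ell$ as $N\to\infty$. Thus $\eta_N=\sum_{k,j}|Nq_{k,\ell_j}-\ell_j|$ tends to zero. Summing over $k$, and then using (12) and (13),
$$\sum_k\Delta_k\ge-\frac{KNt_1}M+\sum_j\ell_j\big(g(t_{\ell_j})-(j-1)\big)-\eta_N\ge K(K+1)(\kappa_K-c)-\eta_N.$$
Fix $N$ so that the right side is a positive number $\gamma$. Neither $\gamma$ nor $D$ depends on $M$ or $\mathbf t$.

*The gains.* Choose $\nu_1>\dots>\nu_K$ with $\nu_1/\nu_K\le1+\gamma/(2KD)$. By (1),
$$\Phi_k=(2\ln2)\sum_{j\ge k}(\nu_j-\nu_{j+1})2^{2\sigma_j},$$
so $1\le\Phi_k/\Phi_K\le\nu_1/\nu_K$ at nonnegative rates. For every feasible $\mathbf t$, convexity now gives
$$\Phi(\boldsymbol\rho(\mathbf t))-\Phi(\boldsymbol\rho^\circ)\ge\frac MN\sum_k\Phi_k(\boldsymbol\rho^\circ)\Delta_k\ge\frac{M\gamma}{2N}\,\Phi_K(\boldsymbol\rho^\circ)>0.$$
Hence $P_{\rm ub}(cM)>\Phi(\boldsymbol\rho^\circ)$ for every $M>0$.

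Finally, $\rho_k^\circ\to1$ as $M\to0$, so (7) holds with $B=M$ for small $M$. Proposition 2 and Remark 1 then give $P_{\rm u}(M)\le\Phi(\boldsymbol\rho^\circ)$. ∎

### C. The Factor $K$ and Unbounded Power Gaps

The power differences in Theorems 4 and 5 are small. The next scheme needs no piggybacking, so its gain grows with $M$.

Let $N\ge K$ and $0=k_0<k_1<\dots<k_r=K$. Group $i$ consists of the $m_i=k_i-k_{i-1}$ users $k_{i-1}+1,\dots,k_i$, which have equal gains. Set $R_{N-k_i+1}=m_iM$ for $i\in[r]$, and let all other rates be zero.

**1) Placement Phase.** Cut each subfile of $L_{N-k_i+1}$ into $m_i$ pieces of rate $M$, labeled by the users of group $i$. User $j$ of that group stores the XOR of all pieces labeled $j$.

**2) Delivery Phase.** Let $\mathcal X_i$ be the set of all bits of $W_{d_1},\dots,W_{d_{k_i}}$, with one change. If $d_1,\dots,d_{k_i}$ are distinct, then for each user $j$ of group $i$ we remove piece $j$ of the subfile indexed by
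$$\mathcal S_j=\big([N]\setminus\{d_1,\dots,d_{k_i}\}\big)\cup\{d_j\}.$$
Among the first $k_i$ users, only user $j$ wants this subfile. Hence $\mathcal X_{i-1}\subseteq\mathcal X_i$, where $\mathcal X_0=\emptyset$. In the distinct case, every subfile of $L_{N-k_i+1}$ belongs to one of the $k_i$ requested files. So $\mathcal X_i$ contains all other pieces labeled $j$, and user $j$ recovers the missing piece from its cache.

The rate of $\mathcal X_i$ is at most
$$b_i=a_1+\dots+a_{k_i}-m_iM.$$
This is clear for distinct requests. Otherwise at most $k_i-1$ files are requested, and the bound follows from $a_{k_i}\ge R_{N-k_i+1}=m_iM$. Sending $\mathcal X_i\setminus\mathcal X_{i-1}$ as the message of the first user in group $i$, Proposition 1 gives
$$P^*(M)+\nu_1\le\sum_{i=1}^r(\nu_{k_i}-\nu_{k_i+1})2^{2b_i}.\tag{14}$$

**Theorem 6.** Let $N\ge K$ and $M>0$.

(a) There is a library such that, with unit gains and for all $c\ge0$,
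$$\frac{1+P_{\rm u}(cM)}{1+P^*(M)}\ge2^{2M\left(K-c\frac{N+1}{N-K+2}\right)}.$$
For any $c<K$, this is made arbitrarily large by taking $N$ and then $M$ large.

(b) If $K=2^L$, there are a library and gains such that $P^*(M)\le1$ and, for all $c\ge0$,
$$P_{\rm b}(cM)\ge2^{2M\left(\frac{L+3}4-c\right)}-1.$$

*Proof.* (a) Take one group, and let $\ell=N-K+1$. Then $\sum_{k\le K}q_{k,\ell}=1$, so (14) gives $1+P^*(M)\le2^{2(u_\ell-KM)}$. In Theorem 1(b) with cache size $cM$,
$$\sum_k\rho_k\ge u_\ell-cM\sum_kk\,q_{k,\ell}=u_\ell-cM\,\frac{N+1}{\ell+1}.$$
Here the last sum is the expected minimum of a random $\ell$-subset of $[N]$. With unit gains $1+\Phi=2^{2\sigma_K}$, which proves (a).

(b) Take $r=L+1$ and $k_i=2^{i-1}$. Let $\delta_i=1/k_i-1/k_{i+1}$ for $i<r$, and $\delta_r=1/K$. Then
$$\sum_i\delta_i=1,\qquad\sum_i\delta_im_i=\frac{L+3}4,\qquad\sum_{i:\,k_i\ge k}\delta_i\le\frac1k.$$
Choose $\nu_{k_i}-\nu_{k_i+1}=\delta_i2^{-2b_i}$. Since $b_i\ge0$, we have $\nu_1\le1$, and (14) gives $P^*(M)\le1$. For a minimizer $\mathbf s$ in Theorem 1(a), Jensen's inequality gives
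$$P_{\rm b}(cM)+\nu_1\ge\sum_i\delta_i\,2^{2(m_iM-\sum_{k\le k_i}s_k)}\ge2^{2\left(\frac{L+3}4M-\sum_ks_k/k\right)}.$$
Since $\sum_ks_k/k\le cM$, the claim follows. ∎

## VII. Numerical Results

The table lists the two constants for order-blind placement.

| $K$ | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|
| $\kappa_K$ (uncoded) | 1.333 | 1.500 | 1.700 | 1.800 | 2.309 |
| $\mathsf H_K$ (coded, under (9)) | 1.500 | 1.833 | 2.083 | 2.283 | 2.929 |

The bounds also apply to the experiments of [9, Sec. VI] with $N=K=5$ and $R_\ell=1/16$ for all $\ell$, where $a_k=2^{1-k}$. By convexity, Theorem 1(a) gives $P_{\rm b}(M)\ge\Phi(\mathbf a)-M\max_kk\Phi_k(\mathbf a)$. Comparing with (10) as $M\to0$, every order-blind placement needs caches larger by a factor of at least
$$\frac{\sum_k\Phi_k(\mathbf a)}{\max_kk\,\Phi_k(\mathbf a)}.$$
This is about $1.24$ for $\nu_k=2-0.2(k-1)$ and $1.53$ for $\nu_k=2-0.4(k-1)$, the two profiles used in [9]. For the gains (11), which span about 11 dB, it equals $\mathsf H_5=137/60$.

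## VIII. Conclusions

For correlated contents over a Gaussian BC, we have measured two restrictions on the placement by the extra memory that they require. Uncoded placement costs a worst-case factor of exactly $K$. Ignoring the order of the users costs exactly $\kappa_K$ among uncoded placements, and exactly $\mathsf H_K$ among arbitrary placements under condition (9). Without (9), we have shown only that the last factor lies between $\mathsf H_K$ and $K$. Whether $\mathsf H_K$ always suffices remains open.

## Appendix A: Proof of Lemma 1

Fix $\mathbf d$, and let $\rho_k$ be the quantity in (2) before averaging. Scale the outputs so that $Y_k$ is $X^n$ plus noise of variance $\nu_k$. Let $G_k=(Z_1,\dots,Z_k,W_{d_1},\dots,W_{d_k})$, with $G_0$ constant. By Fano's inequality, for some $\epsilon_n\to0$,
$$n(\rho_k-\epsilon_n)\le I(W_{d_k};Y_k\mid G_{k-1},Z_k)\le \mathrm h(Y_k\mid G_{k-1})-\mathrm h(Y_k\mid G_k),$$
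where $\mathrm h$ is differential entropy.

Write $\mathcal N(Y|G)=2^{2\mathrm h(Y|G)/n}/(2\pi e)$. Put $Q_0=P$, and $Q_k=\mathcal N(Y_k|G_k)-\nu_k\ge0$ for $k\ge1$. Then $\mathcal N(Y_k|G_{k-1})\le Q_{k-1}+\nu_k$. For $k=1$ this follows from the power constraint. For $k>1$ it is the conditional entropy power inequality, as used in [14]:
$$\mathcal N(Y_{k-1}|G_{k-1})\ge\mathcal N(Y_k|G_{k-1})+\nu_{k-1}-\nu_k.$$

Hence $Q_{k-1}+\nu_k\ge2^{2(\rho_k-\epsilon_n)}(Q_k+\nu_k)$. Iterating gives $P\ge\Phi(\rho_1-\epsilon_n,\dots,\rho_K-\epsilon_n)$. The rates are bounded, so $P\ge\Phi(\boldsymbol\rho)-o(1)$. Average over $\mathbf d$ and use the convexity of $\Phi$. For order-blind placement the inequality holds under every assignment of the gains, so we may also average over $\pi$. ∎

## Appendix B: Proof of Lemma 2

By Proposition 1 and memory-sharing, it suffices to treat one sublibrary $L_\ell$ and an integer $t<K$. For any $\mathbf d$, we construct messages such that the first $k$ serve user $k$ and have total length at most
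$$\sum_{j\le k}\binom{N-j}{\ell-1}\binom{K-j}t\tag{15}$$
parts, each of rate $R_\ell/\binom Kt$. These rates are the partial sums of (3). We use the interpolation basis of Chung and Yao [16] and the Koszul differential. The last step is the removal of redundant messages from [17], [18].

*Subfiles as polynomials.* Let $m=N-\ell+1$, and let $\mathbb F$ be a finite field of characteristic two with at least $N$ elements. Let $A_i$ be the space of homogeneous polynomials of degree $i$ in $A=\mathbb F[x_1,\dots,x_m]$. Using a Vandermonde matrix, choose linear forms $\lambda_1,\dots,\lambda_N$ of which any $m$ are independent. Put $\lambda_{\mathcal S}=\prod_{i\in\mathcal S}\lambda_i$.

For $|\mathcal S|=\ell$, the $m-1$ forms outside $\mathcal S$ vanish at a common nonzero point, where no other form vanishes. Among the products of $\ell$ distinct forms, only $\lambda_{\mathcal S}$ is nonzero at that point. These products are therefore independent. As $\dim A_\ell=\binom N\ell$, they form a basis of $A_\ell$.

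*The messages.* Work in the commutative ring $A[e_1,\dots,e_K]/(e_1^2,\dots,e_K^2)$, and write $e_{\mathcal T}=\prod_{k\in\mathcal T}e_k$. Put $\mu_k=\lambda_{d_k}$ and $\partial=\sum_k\mu_k\,\frac{\partial}{\partial e_k}$. In characteristic two, $\partial$ is a well-defined $A$-linear derivation with $\partial^2=0$.

View the parts as vectors over $\mathbb F$. Define an $\mathbb F$-linear map $\omega$ by $\omega(\lambda_{\mathcal S}e_{\mathcal T})=\overline W_{\mathcal S,\mathcal T}$, for $|\mathcal S|=\ell$ and $|\mathcal T|=t$. Let $E_0=0$ and
$$E_k=\operatorname{span}\{\partial(fe_{\mathcal J}):f\in A_{\ell-1},\ |\mathcal J|=t+1,\ \min\mathcal J\le k\}.$$
Message $k$ lists the values of $\omega$ on vectors that extend a basis of $E_{k-1}$ to a basis of $E_k$. User $k$ thus learns $\omega$ on $E_k$. If $d_k\in\mathcal S$ and $k\notin\mathcal T$, then
$$\partial\big(\lambda_{\mathcal S\setminus\{d_k\}}e_ke_{\mathcal T}\big)=\lambda_{\mathcal S}e_{\mathcal T}+\lambda_{\mathcal S\setminus\{d_k\}}e_k\,\partial e_{\mathcal T}.$$
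The left side lies in $E_k$, and user $k$ can evaluate $\omega$ on the last term from its cache. It therefore recovers $\overline W_{\mathcal S,\mathcal T}$.

*The dimension count.* It remains to bound $\dim E_k$ by (15). We do this for arbitrary linear forms $\mu_k$. For $j\le\min\{m,K\}$, replace $\mu_j$ by $\mu_j+zx_j$, and work over $\mathbb F(z)$. The new forms are independent, since their leading minor is a monic polynomial in $z$. Setting $z=0$ cannot increase a rank. So we may assume that the first $\min\{m,K\}$ forms are independent.

Let $k\le\min\{m,K\}$. The quotient $E_k/E_{k-1}$ is spanned by the $\partial(fe_{\mathcal J})$ with $\min\mathcal J=k$, and there are $\binom{K-k}t$ such sets $\mathcal J$. If $f=\mu_if'$ with $i<k$, then $\partial^2(f'e_ie_{\mathcal J})=0$ gives
$$\partial(fe_{\mathcal J})=\partial(f'e_i\,\partial e_{\mathcal J})\in E_{k-1}.$$
Hence only the class of $f$ modulo $\mu_1,\dots,\mu_{k-1}$ matters. These classes form the space of degree-$(\ell-1)$ forms in $m-k+1$ variables, which has dimension $\binom{N-k}{\ell-1}$. So $\dim E_k/E_{k-1}$ is at most the $k$th term of (15).

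Finally, let $\min\mathcal J>m$. For $j\in\mathcal J$, write $\mu_j=\sum_{i\le m}c_{ji}\mu_i$ and set $e_j'=e_j+\sum_{i\le m}c_{ji}e_i$. Then $\partial e_j'=0$, so $\partial\big(f\prod_{j\in\mathcal J}e_j'\big)=0$. Expanding the product shows that $\partial(fe_{\mathcal J})\in E_m$. Thus $E_k=E_m$ for $k>m$, which proves (15). ∎

## References

[1] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, 2014.

[2] Q. Yang and D. Gündüz, "Centralized coded caching of correlated contents," arXiv:1711.03798.

[3] K. Wan, D. Tuninetti, M. Ji, and G. Caire, "On coded caching with correlated files," arXiv:1901.05732.

[4] P. Hassanzadeh, A. M. Tulino, J. Llorca, and E. Erkip, "Broadcast caching networks with two receivers and multiple correlated sources," arXiv:1712.01464.

[5] Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr, "Characterizing the rate-memory tradeoff in cache networks within a factor of 2," *IEEE Trans. Inf. Theory*, 2019.

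[6] E. Lampiris, J. Zhang, O. Simeone, and P. Elia, "Fundamental limits of wireless caching under uneven-capacity channels," arXiv:1908.04036.

[7] M. Mohammadi Amiri and D. Gündüz, "Caching and coded delivery over Gaussian broadcast channels for energy efficiency," *IEEE J. Sel. Areas Commun.*, 2018; arXiv:1712.03433.

[8] S. Saeedi Bidokhti, M. Wigger, and A. Yener, "Benefits of cache assignment on degraded broadcast channels," arXiv:1702.08044.

[9] Q. Yang, P. Hassanzadeh, D. Gündüz, and E. Erkip, "Centralized caching and delivery of correlated contents over Gaussian broadcast channels," *IEEE Trans. Commun.*, vol. 68, no. 1, 2020. Numbering follows arXiv:1906.09970.

[10] A. Albanese, J. Blömer, J. Edmonds, M. Luby, and M. Sudan, "Priority encoding transmission," *IEEE Trans. Inf. Theory*, 1996.

[11] R. W. Yeung and Z. Zhang, "On symmetrical multilevel diversity coding," *IEEE Trans. Inf. Theory*, 1999.

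[12] T. S. Han, "Nonnegative entropy measures of multivariate symmetric correlations," *Inf. Control*, 1978.

[13] Z. Chen, P. Fan, and K. B. Letaief, "Fundamental limits of caching: Improved bounds for users with small buffers," *IET Commun.*, 2016.

[14] P. P. Bergmans, "A simple converse for broadcast channels with additive white Gaussian noise," *IEEE Trans. Inf. Theory*, 1974.

[15] D. Slepian and J. K. Wolf, "Noiseless coding of correlated information sources," *IEEE Trans. Inf. Theory*, 1973.

[16] K. C. Chung and T. H. Yao, "On lattices admitting unique Lagrange interpolations," *SIAM J. Numer. Anal.*, 1977.

[17] Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr, "The exact rate-memory tradeoff for caching with uncoded prefetching," arXiv:1609.07817.

[18] K. Wan, H. Sun, M. Ji, D. Tuninetti, and G. Caire, "On optimal load-memory tradeoff of cache-aided scalar linear function retrieval," arXiv:2001.03577.
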